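# LIMITS OF STEP SIZE AND WEIGHTING COEFFICIENT SELECTION IN ADAPTIVE MINIMUM VARIANCE CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar and Moore give the rate $k^{1/2+\varepsilon}$ for the accumulated excess tracking loss of a family of adaptive controllers, and suggest that such simple schemes can hardly do better. This paper determines how much better they can do.

The lower bounds concern coprime minimum phase ARX plants in white Gaussian noise, with an offset and two measured disturbances. They hold almost surely, for almost every value of the disturbance gains. First, no selection of polynomially bounded scalar steps guarantees a rate of smaller order than $\sqrt k$. This is so even if the steps take either sign and depend on all past data and on the magnitude of the current prediction error. Second, on explicit test signals, a nonincreasing gain matrix with condition number $O(k^\kappa)$ can give loss $O(k^\rho)$ only if $2\rho+\kappa\ge1$.

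Both bounds are sharp. In white Gaussian noise, scalar steps attain $O(\sqrt k)$. For minimum phase Gaussian ARMAX plants satisfying the passivity condition, a selection within the Kumar–Moore family attains every point of the line $2\rho+\kappa=1$ with $0<\rho\le\frac12$, up to a logarithmic factor.

## 1. INTRODUCTION

An adaptive minimum variance controller may update its estimates by stochastic approximation or by least squares. Stochastic approximation needs only a scalar step size, but can be very slow. Least squares is faster, but its gain matrix can become ill-conditioned when excitation is lacking. It is natural to ask whether a good selection of step sizes or weights can remove either drawback.

Kumar and Moore [1] study a family of algorithms containing both methods. Their Theorem 3.2 states that the accumulated excess tracking loss $R_k$ is $o(k^{1/2+\varepsilon})$, with no excitation assumption. They regard this as about the best to be expected of schemes so simple, but give no lower bound. The objective here is to supply lower bounds and to show that they are attained.

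In earlier work, the stochastic approximation controller of [2] was shown to give $R_k=o(k)$, and a least squares controller was made globally convergent in [3] by monitoring the conditioning of its gain. Since [1], logarithmic or nearly logarithmic loss has been obtained for ordinary and weighted least squares under various hypotheses [4–7], and recently for the unmodified least squares regulator with unknown input gain [8]. These algorithms put no limit on the condition number of the gain. Their analysis does not show whether a scalar or well-conditioned gain could do as well.

The closest lower bounds known to us come from learning theory. Streeter and McMahan [9] treat nonincreasing scalar steps against adversarial convex losses. Ge, Kakade, Kidambi and Netrapalli [10] treat least squares with independent regressors. They show that, for any preset step size schedule, the expected error exceeds the minimax rate infinitely often by nearly the condition number of the problem. Both works exploit the familiar conflict between large steps, which cause fluctuation, and small steps, which adapt slowly. Neither covers closed-loop control with arbitrary data-dependent steps. Such steps can overcome weak excitation in open loop, as Remark 2 after Theorem 3.1 shows, so a different argument is needed.

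The first contribution of this paper is that $\sqrt k$ is the exact limit of step size selection in closed loop. The second is a sharp trade-off between loss and conditioning for all nonincreasing gain matrices, and so for the whole family of [1]. In particular, polylogarithmic loss on our test signals requires a condition number of at least $k^{1-o(1)}$ along a subsequence. The third is a simple selection that attains the trade-off, also in coloured noise. It updates the inverse gain matrix with roughly the *square* of the weighting coefficient.

Section 2 describes the plants and algorithms. Section 3 proves the lower bounds, Section 4 gives the matching selections, and Section 5 concludes.

## 2. SIGNAL MODEL, ADAPTIVE ALGORITHMS AND TEST CONDITIONS

**Signal Model Class.** Consider the scalar plant
$$z_k=\sum_{i=1}^n a_iz_{k-i}+\sum_{i=1}^m b_iu_{k-i}+\sum_{i=1}^l c_i\nu_{k-i}+d+h'v_k+\nu_k,\qquad k\ge1, \tag{2.1}$$
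with fixed initial values. Here $d$ is an offset and $v_k\in\mathbb R^2$ is a measured disturbance. The disturbance and the reference $z_k^*$ are bounded and known one step ahead. This is a special case of the signal model of [1].

Let $F_k$ be the σ-algebra generated by the noise and the data available at time $k$. The noise satisfies
$$E[\nu_k|F_{k-1}]=0,\qquad E[\nu_k^2|F_{k-1}]\le\sigma_\nu^2,\qquad \sum_{j\le k}\nu_j^2=O(k)\quad\text{a.s.} \tag{2.2}$$
Put $a(\zeta)=\sum a_i\zeta^{i-1}$, $b(\zeta)=\sum b_i\zeta^{i-1}$ and $c(\zeta)=1+\sum c_i\zeta^i$. Two conditions are assumed throughout.

- *Minimum phase:* $b(\zeta)\ne0$ for $|\zeta|\le1$.
- *Passivity:* $c(\zeta)\ne0$ for $|\zeta|\le1$, and $\operatorname{Re}(1/c(\zeta))>\frac12$ for $|\zeta|=1$.

**Minimum Variance Control.** Given estimates $\hat\theta_k$, define the residuals $\hat e_k=z_k-\hat\theta_k'x_k$, where
$$x_k'=[z_{k-1}\dots z_{k-n}\ \ u_{k-1}\dots u_{k-m}\ \ \hat e_{k-1}\dots\hat e_{k-l}\ \ 1\ \ v_k'].$$
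Note that $|x_k|\ge1$. Let $\theta$ list the coefficients of (2.1) in the same order, and put $\tilde\theta_k=\theta-\hat\theta_k$. The control $u_{k-1}$ solves
$$\hat\theta_{k-1}'x_k=z_k^*. \tag{2.3}$$
As usual, the estimates of $b_1$ are assumed to be almost surely nonzero. The tracking error, its avoidable part, and the excess loss are
$$e_k=z_k-z_k^*,\qquad q_k=e_k-\nu_k,\qquad R_k=\sum_{j\le k}q_j^2 .$$
By (2.3), $e_k$ is also the prediction error. Both $x_k$ and $q_k$ are $F_{k-1}$-measurable. When $l=0$, $q_k=\tilde\theta_{k-1}'x_k$.

**Scalar Step Schemes.** For a fixed matrix $B>0$, these have the form
$$\hat\theta_k=\hat\theta_{k-1}+s_kBx_k,\qquad s_k=g_ke_k. \tag{2.4}$$
The step size $g_k$ is any real measurable function of $|e_k|$ and the data available at time $k-1$. The only restriction is that $|s_k|\le(k+1)^K(1+|e_k|)$ for some constant $K$. Normalized, clipped and sign-error updates are included. So are steps computed from another estimator run in parallel.

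**Monotone Gain Schemes.** These have the form
$$\hat\theta_k=\hat\theta_{k-1}+\tau_k\Gamma_kx_ke_k,\qquad \Gamma_1\ge\Gamma_2\ge\dots>0,\qquad \frac1{1+x_k'\Gamma_kx_k}\le\tau_k\le1, \tag{2.5}$$
where $\Gamma_k$ and $\tau_k$ are functions of the data available at time $k-1$.

The family of [1] can be written as
$$\hat\theta_k=\hat\theta_{k-1}+\frac{\gamma_kB_{k-1}x_ke_k}{1+\gamma_kx_k'B_{k-1}x_k},\qquad B_k^{-1}=B_{k-1}^{-1}+\mu_kx_kx_k', \tag{2.6}$$
with $0\le\mu_k\le\gamma_k$ and $\gamma_k$ nonincreasing. Every member is a monotone gain scheme, with $\Gamma_k=\gamma_kB_{k-1}$. The choice $\mu_k=\gamma_k$ is weighted least squares. The choice $\mu_k=0$ is stochastic approximation, which is also a scalar step scheme.

**Test Plants and Signals.** A *test plant* is a plant (2.1) with $l=0$, independent $N(0,1)$ noise, $b_m\ne0$, and $a(\zeta)$, $b(\zeta)$ coprime.

In the lower bounds, $z^*$ and $v$ are deterministic and bounded by one in norm. A scheme, including its initial values, may be designed with knowledge of both entire signals and of every plant parameter except $h$. "Almost every $h$" refers to Lebesgue measure, with the scheme and the other parameters fixed.

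Let $\omega_k=(\cos\frac{\pi k}2,\ \sin\frac{\pi k}2)'$. For $\sigma,\varepsilon\in[0,1]$, an interval of times has *type* $(\sigma,\varepsilon)$ if $z_k^*=\sigma(-1)^k$ and $v_k=\varepsilon\omega_k$ on it.

We write $X\lesssim Y$ if $X$ is at most a constant times $Y$. Constants may depend on the plant, the fixed design data and the sample path, but not on time indices, $\sigma$ or $\varepsilon$.

The following three lemmas, all for test plants, are proved in the Appendix. The first says that small loss leaves many short windows in which the regressors are close to those of the ideal closed loop.

**Lemma 2.1.** *There are an integer $L$ and seminorms $\|\cdot\|_{\sigma,\varepsilon}$ satisfying*
$$\|w\|_{0,\varepsilon}\gtrsim\varepsilon\operatorname{dist}(w,\mathbb R\theta),\qquad \|w\|_{1,1}\gtrsim|w|,\qquad \max_{|w|=1}\|w\|_{\sigma,\varepsilon}\ge1, \tag{2.7}$$
*such that the following holds for almost every noise path and all large $T$, uniformly over controls.*

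*Let $\mathcal I\subset[1,4T]$ be an interval of $T$ times, of type $(\sigma,\varepsilon)$, with last time $t$. Suppose $1+R_t\le R\le T$. Then $\sum_{j\le t}(|x_j|^2+e_j^2)\lesssim T$. Moreover, $\mathcal I$ contains $\gtrsim T$ disjoint windows $W$ of $L$ consecutive times on each of which*
$$|x_j|+|e_j|\lesssim1,\qquad \sum_Wq_j^2\lesssim \frac RT, \tag{2.8}$$
$$\|w\|_{\sigma,\varepsilon}^2\lesssim\sum_We_j^2(w'x_j)^2+\frac RT|w|^2\quad\text{for all }w. \tag{2.9}$$
*If the disturbance is omitted from the plant and the regressor, the same holds with (2.7) replaced by $\|w\|_{\sigma,0}\gtrsim\sigma|w|$.*

The second lemma says that a scalar step scheme can bias its steps only by incurring loss.

**Lemma 2.2.** *Consider a scalar step scheme, a deterministic real sequence $\lambda_j$, and $t>0$. With probability at least $1-e^{-t}$,*
$$\sum_{j\le k}\lambda_js_j\le\sum_{j\le k}\lambda_j^2s_j^2+\tfrac12R_k+t\quad\text{for all }k .$$

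The third limits what the data reveal about $h$.

**Lemma 2.3.** *Let deterministic times $t_i$ and numbers $\Delta_i>0$ satisfy*
$$\sum_i\Delta_i\Big(1+\sum_{k\le t_i}|v_k|^2\Big)^{1/2}<\infty .$$
*Let $\ell_i$ be a line in $\mathbb R^2$ determined by the data up to time $t_i$ and the parameters other than $h$. Then, for almost every $h$, almost surely $\operatorname{dist}(h,\ell_i)>\Delta_i$ for all large $i$.*

## 3. LOWER BOUND ANALYSIS

There is one theorem for each class of schemes.

**Theorem 3.1.**

(i) *Let $\phi>0$ be nondecreasing, with $\liminf\phi(k)/\sqrt k=0$. There is a bounded deterministic disturbance, depending only on $\phi$, with the following property. With $z^*\equiv0$, for every test plant, every scalar step scheme and almost every $h$,*
$$\limsup_{k\to\infty}R_k/\phi(k)=\infty\quad\text{a.s.}$$

(ii) *Omit the disturbance from a test plant and from the regressor. Fix $B$, $K$ and $\hat\theta_0$ with $\hat\theta_0'B^{-1}\hat\theta_0>\theta'B^{-1}\theta$. For each horizon $T$, use the reference $z_k^*=T^{-1/4}(-1)^k$ and any scalar step scheme, whose step sizes may depend on $T$ and on all of $\theta$. If these runs are driven by the same noise, then*
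$$\liminf_{T\to\infty}R_T/\sqrt T>0\quad\text{a.s.}$$

*Proof.* Put
$$S_k=\hat\theta_k'B^{-1}\hat\theta_k,\qquad A_k=\sum_{j\le k}s_j^2x_j'Bx_j,\qquad \beta=\lambda_{\min}(B).$$
We have $S_0>0$, because the initial estimate of $b_1$ is nonzero. From (2.3), (2.4) and $|x_j|\ge1$,
$$S_k=S_0+A_k+2\sum_{j\le k}s_jz_j^*,\qquad \beta\sum_{j\le k}s_j^2\le A_k. \tag{3.1}$$
For $z^*\equiv0$, the identity is the orthogonality property of Becker, Kumar and Wei [11].

We first find a time at which the estimate must be accurate. Suppose Lemma 2.1 applies to an interval $\mathcal I$. The growth restriction on $s_j$ gives $A_j\le T^{O(1)}$ there, so $\log(1+A_j)$ increases by $O(\log T)$ in total. On one of the windows, say $W=(k,k+L]$, it therefore increases by $O(T^{-1}\log T)$. Hence
$$|\hat\theta_{j-1}-\hat\theta_k|^2\lesssim A_{k+L}-A_k\lesssim(1+A_k)\frac{\log T}T,\qquad j\in W.$$
Since $\tilde\theta_k'x_j=q_j+(\hat\theta_{j-1}-\hat\theta_k)'x_j$, (2.8) and (2.9) give
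$$\|\tilde\theta_k\|_{\sigma,\varepsilon}^2\lesssim(1+A_k+S_k)\,\frac{R+\log T}T. \tag{3.2}$$

*Result (i).* Replacing $\phi(k)$ by $\max\{\phi(k),k^{1/4}\}$, we may assume $\phi(k)\ge k^{1/4}$. Take $T_0=1$, and choose integers $T_i\ge2T_{i-1}$ such that
$$\eta_i:=\big(\phi(2T_i)/\sqrt{T_i}\big)^{1/2}\le T_{i-1}^{-2}.$$
Let $v_k=T_i^{-1/4}\omega_k$ on $(T_i,2T_i]$ for $i\ge1$, and $v_k=0$ otherwise.

Consider a path on which $R_k=O(\phi(k))$. For large $i$, write $T=T_i$, $\eta=\eta_i$ and $\Phi=\phi(2T)$. By (3.1), $1+A_k+S_k\lesssim S_k$. Apply (3.2) and (2.7) to the interval $(T,2T]$, which has type $(0,T^{-1/4})$. This gives a time $k\in[T,2T]$ with
$$\operatorname{dist}(\hat\theta_k,\mathbb R\theta)\lesssim\eta\sqrt{S_k}. \tag{3.3}$$

Next we bound how far the estimate can have moved in the disturbance directions. Let $\Pi$ select the last two coordinates. By (2.4),
$$\Pi B^{-1}(\hat\theta_k-\hat\theta_T)=T^{-1/4}\sum_{T<j\le k}s_j\omega_j .$$
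Apply Lemma 2.2 with $t=3\log T$. Take $\lambda_j$ equal to $\pm2^r$ times either component of $\omega_j$ on $(T,2T]$, and zero elsewhere, for every integer $r$ with $|r|\le T$. The total failure probability is $O(T^{-2})$. Almost surely, then, all these inequalities hold for all large $i$.

Since $S_0\le S_k\le T^{O(1)}$, one of the values $2^r$ is within a factor two of $(\Phi/S_k)^{1/2}$. For this value, using (3.1),
$$\Big|\sum_{T<j\le k}s_j\omega_j\Big|\lesssim2^rS_k+2^{-r}\Phi\lesssim\sqrt{\Phi S_k}.$$
Therefore
$$|\Pi B^{-1}(\hat\theta_k-\hat\theta_T)|\lesssim\eta\sqrt{S_k}. \tag{3.4}$$

By (3.3), $\hat\theta_k=\chi\theta+O(\eta\sqrt{S_k})$ for a scalar $\chi$. Since $\eta\to0$, we have $|\chi|\gtrsim\sqrt{S_k}$. Substitution in (3.4) gives
$$\Pi B^{-1}\theta=\chi^{-1}\Pi B^{-1}\hat\theta_T+O(\eta).$$
The map $h\mapsto\Pi B^{-1}\theta$ is affine, with invertible linear part $\Pi B^{-1}\Pi'$. Let $\ell_i$ be the inverse image of the line through the origin and $\Pi B^{-1}\hat\theta_{T_i}$, using a coordinate axis if this vector is zero. We have shown that
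$$\operatorname{dist}(h,\ell_i)=O(T_{i-1}^{-2}).$$

On the other hand, $\sum_{k\le T_i}|v_k|^2\le2T_{i-1}$. So Lemma 2.3 applies with $t_i=T_i$ and $\Delta_i=1/T_{i-1}$. For almost every $h$, the paths under consideration thus have probability zero.

*Result (ii).* Put $\sigma=T^{-1/4}$. Apply Lemma 2.2 with $\lambda_j=\pm\beta z_j^*/(4\sigma^2)$ and $t=2\log T$. Almost surely, for all large $T$ and all $k\le T$,
$$2\Big|\sum_{j\le k}s_jz_j^*\Big|\le\tfrac12A_k+\frac{4\sigma^2}\beta(R_T+4\log T).$$
Suppose $R_T=o(\sqrt T)$ along a subsequence. Along it, (3.1) gives
$$S_k\ge S_0+\tfrac12A_k-o(1)\quad\text{for all }k\le T. \tag{3.5}$$
In particular, $1+A_k+S_k\lesssim S_k$. Now (3.2) on $[1,T]$, with $\|w\|_{\sigma,0}\gtrsim\sigma|w|$, gives a time $k$ at which $|\tilde\theta_k|^2=o(S_k)$. At that time $S_k\le\theta'B^{-1}\theta+o(1)$. This contradicts (3.5), because $S_0>\theta'B^{-1}\theta$. ∇∇∇

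**Remarks.**

1. Result (i) shows that the exponent $\frac12$ of [1] cannot be lowered for the stochastic approximation version. An exceptional set of $h$ is unavoidable, since a scheme may start at the true parameter and never move. Result (ii) shows that, for bounds uniform over references, the obstruction is present even without a disturbance or any uncertainty about $\theta$.

2. Weak excitation alone does not explain the bound. Consider open-loop prediction of $z_k=\theta'x_k+\nu_k$, with $x_k=(1,\sigma(-1)^k)'$, $\sigma=T^{-1/4}$ and $B=I$, by a rule that knows $\theta$ as in (ii). Almost surely, for large $T$, $|\nu_k|\le H:=3\sqrt{\log T}$ for all $k\le T$.

   The step $s_1=8H\operatorname{sgn}e_1$ gives the first entry of $\tilde\theta$ the magnitude $8H+O(1)$. While $|q_k|>H$, the sign of $e_k$ is known in advance, so the rule can prescribe $s_k$. After $O(1/\sigma)$ alternating steps $\pm1$, the second entry is at most $\sigma$ in magnitude. Then $\tilde\theta$ is a combination of the next two regressors with coefficients of magnitude $4H+O(1)$, and two more steps remove it.

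   The resulting loss is $O(T^{1/4}\log T)$. In closed loop, (3.1) shows that such steps would lengthen the estimate.

**Theorem 3.2.** *Let $z_k^*=(-1)^k$ and $T_i=4^{i!}$. Let $v_k=\omega_k$ on the intervals $(2T_i,4T_i]$, $i\ge1$, and $v_k=0$ otherwise. For a test plant under a monotone gain scheme, define*
$$\bar\rho=\limsup_{k\to\infty}\frac{\log(1+R_k)}{\log k},\qquad \bar\kappa=\limsup_{k\to\infty}\frac{\log(\lambda_{\max}(\Gamma_k)/\lambda_{\min}(\Gamma_k))}{\log k}.$$
*For almost every $h$, the following hold almost surely.*

(i) *If $\bar\rho<1$, then along $k=2T_i$,*
$$\lambda_{\min}(\Gamma_k)\le k^{\bar\rho-1+o(1)},\qquad \lambda_{\max}(\Gamma_k)\ge k^{-\bar\rho-o(1)}.$$

(ii) $2\bar\rho+\bar\kappa\ge1$.

*Proof.* Result (ii) is trivial if $\bar\rho\ge1$, and otherwise follows from (i). To prove (i), write $T=T_i$ and $R=1+R_{4T}$. On the paths concerned, $R\le T^{\bar\rho+o(1)}=o(T)$.

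*A reversed energy inequality.* Set
$$\delta=\frac{\log T}T,\qquad M_j=(\Gamma_j+\delta I)^{-1},\qquad U_j=\tilde\theta_{j-1}'M_j\tilde\theta_{j-1}.$$
The matrices $M_j$ are nondecreasing, so (2.5) gives
$$U_{j+1}\ge U_j-2f_je_j+D_j, \tag{3.6}$$
where
$$f_j=\tau_j\tilde\theta_{j-1}'M_j\Gamma_jx_j,\qquad D_j=\tau_j^2e_j^2x_j'\Gamma_jM_j\Gamma_jx_j\ge0 .$$
From $M_j\Gamma_j=I-\delta M_j$ and $M_j\le I/\delta$, we obtain
$$|f_j|\le|q_j|+\sqrt{\delta U_j}\,|x_j|. \tag{3.7}$$

Let $\lambda=(\log T)^{-2}$. Since $f_j$ is $F_{j-1}$-measurable, $\exp\sum(\lambda f_j\nu_j-\frac12\lambda^2f_j^2)$ is a martingale from any starting time. Apply the maximal inequality at level $T^3$, take a union over starting times, and use the Borel–Cantelli lemma. Almost surely, for large $i$ and all $1\le j_0\le k\le4T$,
$$\sum_{j=j_0}^kf_j\nu_j\le\frac\lambda2\sum_{j=j_0}^kf_j^2+3\log^3T .$$
Also $\sum f_jq_j\le\frac\lambda2\sum f_j^2+R/(2\lambda)$.

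Fix $k\le4T$ and put $U^*=\max_{j\le k+1}U_j$. By (3.7) and Lemma 2.1, $\sum_{j\le k}f_j^2\lesssim R+U^*\log T$. Thus, for large $i$,
$$2\sum_{j=j_0}^kf_je_j\le\tfrac14U^*+O(R\log^3T).$$
Sum (3.6) up to $k$, first from the time at which $U^*$ is attained, and then from $1$. Using $U_{k+1}\le|\tilde\theta_k|^2/\delta$, we get
$$U^*+\sum_{j\le k}D_j\lesssim\frac T{\log T}|\tilde\theta_k|^2+R\log^3T. \tag{3.8}$$

*Use of the windows.* On every window of Lemma 2.1 we have $\tau_j\gtrsim1$, because $\Gamma_j\le\Gamma_1$. Also $\Gamma_jM_j\Gamma_j\ge\Gamma_j-\delta I$. Hence
$$\sum_We_j^2x_j'\Gamma_jx_j\lesssim\sum_WD_j+\delta. \tag{3.9}$$

The interval $(T,2T]$ has type $(1,0)$. On its windows, (2.7), (2.9) and $R=o(T)$ give $\sum_We_j^2|x_j|^2\gtrsim1$. Summing (3.9) over these windows yields
$$T\lambda_{\min}(\Gamma_{2T})\lesssim\sum_{j\le2T}D_j+\log T. \tag{3.10}$$

The intervals $(2T,3T]$ and $(3T,4T]$ have type $(1,1)$. On their windows, in the same way, $\sum_We_j^2x_jx_j'\gtrsim I$. Choose a window $(k,k+L]$ in $(3T,4T]$, and put $\Lambda=\lambda_{\max}(\Gamma_k)$. Summing (3.9) over the windows in $(2T,3T]$, where $\Gamma_j\ge\Gamma_k$, gives
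$$T\Lambda\lesssim\sum_{j\le k}D_j+\log T. \tag{3.11}$$
On the chosen window the estimate moves by $O(\Lambda)$. So $\tilde\theta_k'x_j=q_j+O(\Lambda)$ there, and
$$|\tilde\theta_k|^2\lesssim R/T+\Lambda^2. \tag{3.12}$$

Combining (3.8), (3.11) and (3.12) gives
$$T\Lambda\lesssim T\Lambda^2/\log T+R\log^3T .$$
Since $\Lambda\le\lambda_{\max}(\Gamma_1)$, the first term on the right can be absorbed. Thus $T\Lambda\lesssim R\log^3T$. Returning to (3.12) and (3.8),
$$U^*+\sum_{j\le k}D_j\lesssim R\log^3T. \tag{3.13}$$

*The eigenvalue bounds.* The bound on $\lambda_{\min}$ follows from (3.10) and (3.13).

For the other bound, apply Lemma 2.3 with $t_i=2T_i$, $\Delta_i=1/T_{i-1}$, and the horizontal line through the current estimate of $h$. This is allowed because $\sum_{j\le2T_i}|v_j|^2\le4T_{i-1}$. It gives $|\tilde\theta_{2T}|\ge T^{-1/i}$ for large $i$. Therefore
$$\frac{T^{-2/i}}{\lambda_{\max}(\Gamma_{2T})+\delta}\le U_{2T+1}\le U^*\le T^{\bar\rho+o(1)}.$$
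As $\bar\rho<1$, the term $\delta=T^{-1+o(1)}$ is negligible, and the bound on $\lambda_{\max}$ follows. ∇∇∇

**Remarks.**

1. A monotone gain with bounded condition number has $\bar\rho\ge\frac12$ on these signals. In the worst case, such a safeguard therefore gives up the advantage in exponent that least squares has over stochastic approximation. At the other extreme, polylogarithmic loss forces $\bar\kappa\ge1$.

2. If $\lambda_{\max}(\Gamma_k)=O(1/k)$, result (i) forces $\bar\rho\ge1$. This applies to the gain of [2], which is proportional to $(1+\sum_{j\le k}|x_j|^2)^{-1}$. Its guarantee $R_k=o(k)$ thus cannot be improved by any power of $k$ on this plant class. This is a worst-case counterpart of the slow convergence that [1] reports from simulations.

## 4. SELECTIONS WHICH ATTAIN THE BOUNDS

We return to the general plant (2.1)–(2.2). No coprimeness or excitation is assumed. Put
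$$r_k=1+\sum_{j\le k}|x_j|^2,\qquad \bar\nu_k=\max_{j\le k}\nu_j^2 .$$
For independent, identically distributed Gaussian noise, $\bar\nu_k=O(\log k)$ almost surely. In that case the schemes below also keep the estimate of $b_1$ nonzero if it starts so, because each of its increments is either zero or conditionally nondegenerate Gaussian.

**Weighting Coefficient Selection.** For $0<\rho\le\frac12$, use (2.6) with $B_0=I$ and
$$\gamma_k=\frac{r_k^{-\rho}}{1+\rho\log r_k},\qquad \mu_k=\begin{cases}r_k^{-2\rho},&\rho<\frac12,\\[2pt]0,&\rho=\frac12.\end{cases} \tag{4.1}$$
The sequence $\gamma_k$ is nonincreasing. Also $\mu_k\le\gamma_k$, since $r^\rho\ge1+\rho\log r$.

**Theorem 4.1.** *Under the noise, minimum phase and passivity conditions of Section 2, the following hold almost surely.*

(i) *The selection (4.1) gives*
$$r_k=O(k),\qquad R_k=O(k^\rho\log k+\bar\nu_k),\qquad \frac{\lambda_{\max}(B_k)}{\lambda_{\min}(B_k)}=O(k^{1-2\rho}).$$

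(ii) *If $l=0$ and the bound $\sigma_\nu$ is known, the scalar step scheme (4.5) below gives $r_k=O(k)$ and $R_k=O(\sqrt k+\bar\nu_k)$.*

*Proof.* We use the following consequence of the Robbins–Siegmund theorem [12]. Let $Z_k,\eta_k\ge0$ be adapted, and let $\beta_k\ge0$ be $F_{k-1}$-measurable with $\sum\beta_k<\infty$ a.s. If
$$E[Z_k+\eta_k|F_{k-1}]\le Z_{k-1}+\beta_k,$$
then $\sum\eta_k<\infty$ a.s.

*Result (i).* The energy calculation follows [1], and logarithmic damping of weights is used in [6, 7]. Put
$$\alpha_k=x_k'B_{k-1}x_k,\qquad \pi_k=\tilde\theta_k'x_k,\qquad \delta_k=\hat e_k-\nu_k,\qquad V_k=\tilde\theta_k'B_k^{-1}\tilde\theta_k .$$
Then
$$\hat e_k=\frac{e_k}{1+\gamma_k\alpha_k},\qquad \tilde\theta_{k-1}=\tilde\theta_k+\gamma_kB_{k-1}x_k\hat e_k,\qquad \delta_k+\sum_ic_i\delta_{k-i}=\pi_k .$$
Expanding $V_{k-1}$ and using $\mu_k\le\gamma_k$ gives
$$V_k+\gamma_k(2\pi_k\delta_k-\pi_k^2)+\gamma_k^2\alpha_k\hat e_k^2\le V_{k-1}-2\gamma_k\pi_k\nu_k. \tag{4.2}$$
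Since $\pi_k=\tilde\theta_{k-1}'x_k-\gamma_k\alpha_k\hat e_k$, the conditional mean of $-2\gamma_k\pi_k\nu_k$ is at most
$$\beta_k=\frac{2\sigma_\nu^2\gamma_k^2\alpha_k}{1+\gamma_k\alpha_k}.$$

These terms are summable. For $\rho<\frac12$, put $H_k=\log\det B_k^{-1}$. Then $H_k\lesssim\log r_k$ and $H_k-H_{k-1}=\log(1+\mu_k\alpha_k)$, so
$$\beta_k\lesssim\frac1{(1+\rho\log r_k)^2}\cdot\frac{\mu_k\alpha_k}{1+\mu_k\alpha_k}\lesssim\frac{H_k-H_{k-1}}{(1+H_k)^2}.$$
For $\rho=\frac12$, we have $\beta_k\lesssim(r_k-r_{k-1})/(r_k(1+\log r_k)^2)$. Both bounds are summable by comparison with an integral.

By the passivity condition there are $\epsilon_0>0$ and $K_0<\infty$, depending only on $c$ and the initial values, such that
$$\sum_{j\le k}(2\pi_j\delta_j-\pi_j^2-\epsilon_0\delta_j^2)\ge-K_0\quad\text{for all }k .$$
Since $\gamma_k$ is nonincreasing, summation by parts shows that
$$Z_k=V_k+\gamma_1K_0+\sum_{j\le k}\gamma_j(2\pi_j\delta_j-\pi_j^2-\epsilon_0\delta_j^2)\ge0 .$$
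Applying the convergence result to (4.2), we find that $\sum(\gamma_k\delta_k^2+\gamma_k^2\alpha_k\hat e_k^2)<\infty$.

Now $q_k=\delta_k+\gamma_k\alpha_k\hat e_k$ and $\alpha_k\le|x_k|^2$. Hence, for some summable sequence $\eta_k\ge0$,
$$q_k^2+\delta_k^2\le\eta_k(\gamma_k^{-1}+|x_k|^2). \tag{4.3}$$
Up to this point we have used only that $e_k$ is the prediction error, and not the control law. With $Y_k=\sum_{j\le k}(q_j^2+\delta_j^2)$ and $G(r)=r^\rho(1+\log r)$, (4.3) implies
$$Y_k\lesssim G(r_k)+\sum_{j\le k}\eta_j|x_j|^2. \tag{4.4}$$

In closed loop, $z=z^*+q+\nu$ and $\hat e=\nu+\delta$. By the minimum phase condition, $x$ is therefore the output of an exponentially stable filter driven by $q$, $\delta$, $\nu$ and bounded signals. Consequently
$$\max_{j\le k}|x_j|^2\lesssim1+\bar\nu_k+Y_k,\qquad r_k\lesssim k+Y_k .$$
The tail of $\sum\eta_j$ is arbitrarily small, so the term in $Y_k$ on the right of (4.4) can be absorbed. This gives $Y_k\lesssim G(r_k)+\bar\nu_k$. Since $G(r)=o(r)$ and $\bar\nu_k=O(k)$, it follows that $r_k=O(k)$ and $R_k=O(G(k)+\bar\nu_k)$.

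Finally, $B_k^{-1}\ge I$, and for $\rho<\frac12$,
$$\lambda_{\max}(B_k^{-1})\le1+\sum_{j\le k}r_j^{-2\rho}(r_j-r_{j-1})=O(k^{1-2\rho}).$$
For $\rho=\frac12$, $B_k=I$.

*Result (ii).* Run an auxiliary estimate $\bar\theta_k$ on the same data. It uses (2.6) and (4.1) with $\rho=\frac14$, and its own prediction error $z_k-\bar\theta_{k-1}'x_k$. By (4.3), the quantity $\bar q_k=(\theta-\bar\theta_{k-1})'x_k$ satisfies
$$\bar q_k^2\le\eta_k(\sqrt{r_k}+|x_k|^2),\qquad \sum\eta_k<\infty .$$
The difference $\hat q_k=q_k-\bar q_k=(\bar\theta_{k-1}-\hat\theta_{k-1})'x_k$ is computable. In (2.4), take $B=I$ and
$$g_k=\begin{cases}(\sqrt{r_k}+|x_k|^2)^{-1}&\text{if }\hat q_k^2\ge4\sigma_\nu^2|x_k|^2/\sqrt{r_k},\\[2pt]0&\text{otherwise.}\end{cases} \tag{4.5}$$
Then $g_k|x_k|^2\le1$ and
$$g_k^2|x_k|^2\sigma_\nu^2\le\tfrac14g_k\hat q_k^2\le\tfrac12g_k(q_k^2+\bar q_k^2).$$
It follows that
$$E[|\tilde\theta_k|^2\,|\,F_{k-1}]\le|\tilde\theta_{k-1}|^2-\tfrac12g_kq_k^2+\tfrac12g_k\bar q_k^2 .$$
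As $g_k\bar q_k^2\le\eta_k$, we conclude that $\sum g_kq_k^2<\infty$.

If $g_k\ne0$, then $q_k^2=g_kq_k^2(\sqrt{r_k}+|x_k|^2)$. If $g_k=0$, then $q_k^2\le8\sigma_\nu^2|x_k|^2/\sqrt{r_k}+2\bar q_k^2$. Moreover, $\sum_{j\le k}|x_j|^2/\sqrt{r_j}\le2\sqrt{r_k}$. So (4.4) holds with $Y_k=R_k$, $G(r)=\sqrt r$ and a new summable sequence. The regressor contains no residuals when $l=0$, and the argument following (4.4) completes the proof. ∇∇∇

**Remarks.**

1. For the test plants, Theorems 3.1(i) and 4.1(ii) give a complete characterization. A nondecreasing rate $R_k=O(\phi(k))$ can be guaranteed by a scalar step scheme, for all such plants and all bounded signals, if and only if $\liminf\phi(k)/\sqrt k>0$.

2. The auxiliary estimator serves only to remove a logarithm. Selection (4.1) with $\rho=\frac12$ is plain stochastic approximation, and gives $O(\sqrt k\log k)$ in Gaussian noise.

## 5. CONCLUSIONS

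For plants with an offset and measured disturbances, the exponent $\frac12$ of Kumar and Moore is the best that scalar step selection can guarantee. With a nonincreasing gain matrix the exponent can be lowered to any $\rho>0$, at the price of a worst-case condition number exponent $1-2\rho$. In Gaussian noise, their own family of algorithms attains this trade-off.

The lower bounds do not cover scalar steps that use the sign of the current prediction error, or matrix gains that are allowed to increase, as in covariance resetting. The best rate for scalar steps in general open-loop prediction is also not determined here.

## Appendix

*Proof of Lemma 2.1.* We compare the regressor with that of the ideal closed loop, a standard device; see for example [5, 8]. Let $\mathsf D$ be the unit delay. For a test plant,
$$z_k=z_k^*+q_k+\nu_k,\qquad b(\mathsf D)u_{k-1}=z_k^*+q_k-a(\mathsf D)z_{k-1}-d-h'v_k .$$
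Thus $x_k$ is the output of a fixed exponentially stable filter with inputs $z^*+q$, $v$, the constant $1$, and strictly past values of $\nu$. This gives $\sum_{j\le t}(|x_j|^2+e_j^2)\lesssim T$.

Extend the noise to all integer times. Let $\xi_k$ be the stationary response of the filter to the noise and the constant. Let $p(-1)^k$ and $Q\omega_k$ be its steady responses to $z_k^*=(-1)^k$ and to $v_k=\omega_k$. Put
$$x_k^0=\xi_k+\sigma p(-1)^k+\varepsilon Q\omega_k .$$
On $\mathcal I$, the difference $x-x^0$ is the response to $q$ plus exponentially decaying transients of bounded size. Hence
$$\sum_{\mathcal I}(q_j^2+|x_j-x_j^0|^2)\lesssim R. \tag{A1}$$

The filter satisfies $\theta'x_k=z_k^*+q_k$. Therefore $\theta'\xi_k=0$, $\theta'Q=0$ and $\theta'p=1$. The last two rows of $Q$ form the identity matrix.

Let $\mathcal E$ be the space of vectors orthogonal to $\theta$ whose last two entries vanish. Then $\xi_k\in\mathcal E$, and we claim that $E[\xi_k\xi_k']$ is positive definite on $\mathcal E$. Suppose $w'\xi_k=0$ a.s. Form polynomials $w_z$ and $w_u$ from the output and input entries of $w$. The transfer function from the noise to $w'\xi_k$ vanishes, so $w_zb=w_ua$. Coprimeness and $\deg b=m-1$ give $(w_z,w_u)=\chi(a,b)$ for a scalar $\chi$. Then $(w-\chi\theta)'\xi_k=0$ forces the offset entry of $w-\chi\theta$ to vanish. Thus $w\perp\mathcal E$, which proves the claim.

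With $P$ the orthogonal projection onto $\mathcal E$, define
$$\|w\|_{\sigma,\varepsilon}^2=|Pw|^2+\sigma^2(p'w)^2+\varepsilon^2|Q'w|^2 .$$
We have $\mathcal E+\operatorname{range}Q=\theta^\perp$, $p\notin\theta^\perp$ and $\mathcal E\ne\{0\}$. These facts give (2.7).

Let $y_j=(\xi_j,(-1)^j,\omega_j)\in\mathcal E\times\mathbb R^3$. The variable $\nu_j$ is independent of $\xi_j$. By the ergodic theorem on each residue class modulo four,
$$\frac1L\sum_{j=1}^L\nu_j^2y_jy_j'\to\operatorname{diag}\big(E[\xi_0\xi_0'],\,1,\,\tfrac12I\big).$$
The limit is positive definite on $\mathcal E\times\mathbb R^3$.

Call a window $W=(iL,(i+1)L]$ *good* if $\sum_W\nu_j^2y_jy_j'\ge I$ on that space and $|\nu_j|+|y_j|\le K_1$ throughout $W$. Choose $L$, a multiple of four, and then $K_1$, so that a window is good with probability at least $\frac12$. By the ergodic theorem, good windows almost surely have a density of at least $\frac12$. So for large $T$, every interval of $T$ times in $[1,4T]$ contains at least $T/(3L)$ of them.

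By (A1), at least half of the good windows in $\mathcal I$ satisfy
$$\sum_W(q_j^2+|x_j-x_j^0|^2)\lesssim R/T .$$
This gives (2.8). Also, $w'x_j^0$ is the inner product of $y_j$ with $(Pw,\sigma p'w,\varepsilon Q'w)$, so
$$\|w\|_{\sigma,\varepsilon}^2\le\sum_W\nu_j^2(w'x_j^0)^2 .$$
Now (2.9) follows from the identity
$$\nu_jw'x_j^0=e_jw'x_j-q_jw'x_j-\nu_jw'(x_j-x_j^0).$$

If the disturbance is omitted, delete $Q$, $\omega$ and the last two coordinates. Then $\mathcal E=\theta^\perp$, and $\|w\|_{\sigma,0}\gtrsim\sigma|w|$. ∇∇∇

*Proof of Lemma 2.2.* We combine the conditional symmetry argument of de la Peña [13] with a Gaussian change of mean. Given $F_{j-1}$, the error $e_j$ is $N(q_j,1)$, and $\lambda_js_j=f(e_j)$ for an odd function $f$. For $\nu\sim N(0,1)$, the Cauchy–Schwarz inequality and symmetry give
$$\begin{aligned}E\big[e^{f(e_j)-f(e_j)^2}\big|F_{j-1}\big]&=E_\nu\big[e^{f(\nu)-f(\nu)^2}e^{q_j\nu-q_j^2/2}\big]\\&\le\Big(E_\nu\big[\cosh(2f(\nu))\,e^{-2f(\nu)^2}\big]\Big)^{1/2}e^{q_j^2/2}\le e^{q_j^2/2}.\end{aligned}$$
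The last step uses $\cosh y\le e^{y^2/2}$. Thus $\exp\sum_{j\le k}(\lambda_js_j-\lambda_j^2s_j^2-\frac12q_j^2)$ is a nonnegative supermartingale starting at one. The maximal inequality gives the result. ∇∇∇

*Proof of Lemma 2.3.* We use Bayesian embedding, as in [14, 15]. Let $h$ be $N(0,I)$ and independent of the noise. The scheme does not use $h$. So, by induction, the data up to time $t_i$ are functions of the variables $h'v_k+\nu_k$, $k\le t_i$.

Given these variables, $h$ is Gaussian with covariance
$$\Big(I+\sum_{k\le t_i}v_kv_k'\Big)^{-1}\ge I/J_i,\qquad J_i=1+\sum_{k\le t_i}|v_k|^2 .$$
Its component normal to $\ell_i$ therefore has conditional density at most $(J_i/2\pi)^{1/2}$. Hence
$$\Pr\{\operatorname{dist}(h,\ell_i)\le\Delta_i\}\le\Delta_i\sqrt{J_i}.$$
The Borel–Cantelli lemma and Fubini's theorem complete the proof. ∇∇∇
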